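# Interpolation for Defense Against Label Poisoning in Fixed Dimension: A Sharp $2^d$ Law for the Flat-Limit SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

A flipped training label can move the decision boundary of a kernel support vector machine (SVM) far from the point that carries it. We ask how much damage $k$ flips can do when the model fits all of them. We study the *flat SVM*: the infinite-bandwidth limit of the hard-margin RBF SVM without offset. Take any distinct points in $\mathbb R^d$ whose labels differ in $k$ places from the sign of a polynomial of degree $r$. We prove that, for every $\varepsilon>0$, the flat SVM is determined by at most $(2+\varepsilon)^d\big(k+((r+1)/\varepsilon)^d\big)$ training points. The factor $2^d$ cannot be lowered.

Two guarantees follow for every non-atomic feature distribution. On i.i.d. data, the asymptotic risk is at most $2^d$ times the Bayes risk. Under adaptive label poisoning, the error is minimax optimal up to a logarithm and a factor depending on $d$. At a fixed bandwidth the support bound fails, but the poisoning guarantee survives, up to logarithms, for bounded densities on the unit ball.

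Regularization can do polynomially worse. We show this in one dimension, at a fixed bandwidth and with polynomially bounded $C$, for the soft-margin SVM. The same holds for zero-sum adversarial training and for tie-free equilibria of FLORAL, when their budgets are at most the attacker's.

## 1 Introduction

Training labels often come from sources that the learner cannot verify. In a *label poisoning* attack, an adversary inspects the training set and flips a few labels, leaving the features intact. Kernel SVMs are a standard target (Biggio et al., 2011; Xiao et al., 2012).

Bal et al. (2025) stress that the harm need not be local, since a wrong label can shift the boundary across the input space. Their defense, FLORAL, trains a soft-margin SVM against an attacker who flips the support vectors with the largest dual variables. Their analysis concerns the stability of this process. It leaves open the question that motivates the defense: *how many support vectors, and how much test error, can $k$ poisoned labels create?*

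The usual estimates are pessimistic. A soft margin pays for each wrong label in proportion to its distance from the boundary. A hard margin must fit the wrong labels, and with the RBF kernel this forces a nearly exponential norm (Belkin et al., 2018).

In this paper, we answer the question for the hard-margin RBF SVM in the limit of large bandwidth. For every arrangement of the data, each flip accounts asymptotically for at most $2^d$ support vectors. The complexity of the clean classifier enters only additively. In fixed dimension, fitting the poison is therefore a nearly optimal defense, and it needs no estimate of the attacker's budget.

**Contributions.**

- We prove a deterministic bound on the support of the flat SVM, which has no offset, with the optimal leading constant $2^d$ (Theorem 3.1, Proposition 2).
- For every non-atomic feature distribution, we derive a finite-sample inequality of Cover–Hart type and a guarantee against all adaptive label attacks. The logarithm in the latter is necessary for this classifier (Theorem 3.2, Proposition 2).
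- At a fixed bandwidth, we show that one flip can create $n-2$ leave-one-out errors. For bounded densities on the unit ball, we still recover the guarantee against adaptive attacks, up to logarithms (Proposition 3, Theorem 3.3).
- We give one-dimensional problems with poisoning rate $\eta=n^{-\Omega(1)}$ on which the hard margin has error $\tilde O(\eta)$. At the same fixed bandwidth, three regularized methods with polynomial $C$ have error $\tilde\Omega(\eta^{1/(r+1)})$, for any fixed even $r$ (Theorem 4.1).

## 2 Problem Statement and Background

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, with possibly poisoned labels $y\in\{\pm1\}^n$. Write $\mathcal P_t$ for the polynomials of degree at most $t$. The clean classifier is the sign of some $g\in\mathcal P_r$, and we set
$$Z=\{i: y_i\,g(x_i)\le0\},\qquad k=|Z|.$$
Thus $k$ counts both adversarial flips and natural label noise. The learner knows none of $g$, $r$ and $k$.

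In statistical statements, $g$ is fixed in advance and the $x_i$ are i.i.d. from a distribution $\mu$. The attacker may choose $y$ after seeing all of them. We measure a classifier $F$ by
$$\operatorname{err}(F)=\mu\{x: g(x)F(x)\le0\}.$$

Let $p_t$ denote the homogeneous part of degree $t$ of a polynomial or power series $p$. For homogeneous $h=\sum_\alpha c_\alpha x^\alpha$, put $\|h\|_B^2=\sum_\alpha \alpha!\,c_\alpha^2$, with inner product $\langle\cdot,\cdot\rangle_B$. The Hilbert space of the RBF kernel $e^{-\gamma|x-x'|^2}$ consists of the functions
$$f=e^{-\gamma|x|^2}P\quad\text{with}\quad \|f\|_\gamma^2=\sum_{t\ge0}(2\gamma)^{-t}\|P_t\|_B^2<\infty \tag{1}$$
(Steinwart et al., 2006). The *hard-margin SVM* minimizes $\|f\|_\gamma$ subject to $y_iF(x_i)\ge1$ for all $i$. Here $F=f$ without offset, and $F=f+b$ with an unpenalized offset $b$.

## 3 The Flat SVM Approach

As $\gamma\to0$, each degree in (1) becomes infinitely more expensive than the one below it. This suggests minimizing the homogeneous parts one at a time, from the top down.

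> **Algorithm 1 (Flat SVM).** Set $p\leftarrow0$. For $t=n-1,\dots,0$:
>
> 1. Find $h\in\mathcal P_t$ minimizing $\|h_t\|_B^2$ subject to $y_i(p+h)(x_i)\ge1$ for all $i$.
> 2. Set $p\leftarrow p+h_t$.
>
> Return $p^\star=p$.

The first program is feasible by interpolation, and each step leaves the next feasible. The feasible values of $h_t$ form a polyhedron, so the optimal $h_t$ exists and is unique. The algorithm solves $n$ convex quadratic programs in at most $n^d$ variables and has no hyperparameters.

**Proposition 1.** *As $\gamma\to0$, the hard-margin RBF SVM without offset converges to $p^\star$ uniformly on compact sets.*

*Proof.* See Appendix A.1.

**Support size.** Let $p^S$ be the output of Algorithm 1 when only the constraints in $S\subseteq[n]$ are imposed. Dual variables need not be unique, so we count support vectors by
$$s(y)=\min\{|S|: p^S=p^\star\}.$$
If $p^S=p^\star$, then also $p^{S'}=p^\star$ for every $S'\supseteq S$.

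### 3.1 Support Vector Analysis

Bounding the degree of $p^\star$ is not enough. Flips along a line can force degree $2k$, and $\mathcal P_{2k}$ has dimension of order $k^d$. We instead sort the support vectors by the degree at which they first matter.

**Lemma 1.** *There are sets $\emptyset=S_n\subseteq S_{n-1}\subseteq\dots\subseteq S_0\subseteq[n]$ with $p^{S_0}=p^\star$ such that, for each $t<n$:*

*(i) every $h$ of degree less than $t$ with $y_ih(x_i)\ge0$ for all $i$ vanishes on $S_t$;*

*(ii) as functionals on $\mathcal P_t$, the evaluations at $S_t\setminus S_{t+1}$ are linearly independent modulo the evaluations at $S_{t+1}$.*

*Proof.* See Appendix A.2.

Fix a monomial order that refines total degree. For $W\subseteq[n]$, let $\Delta(W)\subset\mathbb N^d$ be the set of exponents that do not lead any nonzero polynomial vanishing on $W$. These index the *standard monomials* of $W$, and $|\Delta(W)|=|W|$. Let $\Delta_t(W)$ consist of those of degree $t$.

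**Lemma 2.** *For $t>r$ and $u=\lfloor (t-r-1)/2\rfloor$,*
$$|\Delta_t(S_0)|\le\Big(\frac{2(t+1)}{t-r}\Big)^{d-1}|\Delta_u(Z)|.$$

*Proof.* See Appendix A.3.

**Theorem 3.1 (The $2^d$ law).** *For all distinct $x_1,\dots,x_n\in\mathbb R^d$, all labels $y$, all $g\in\mathcal P_r$ and all $\varepsilon>0$,*
$$s(y)\le(2+\varepsilon)^d\left(k+\Big(\frac{r+1}{\varepsilon}\Big)^{d}\right).$$

*Proof.* We have $s(y)\le|S_0|=\sum_t|\Delta_t(S_0)|$. The degrees $t\le r+2(r+1)/\varepsilon$ contain at most $\big((r+1)(1+2/\varepsilon)\big)^d$ exponents in all, which is the second term. For larger $t$, the factor in Lemma 2 is at most $(2+\varepsilon)^{d-1}$. Each $u$ arises from at most two values of $t$, and $\sum_u|\Delta_u(Z)|=k$. These degrees therefore contribute at most $2(2+\varepsilon)^{d-1}k$. ∎

**Arbitrary clean labels.** Suppose that, for each $t$, any set of at most $\dim\mathcal P_t$ of the points has independent evaluations on $\mathcal P_t$. This holds almost surely when $\mu$ has a density. Then *any* two labelings $y,y'$ that differ in $k$ places satisfy
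$$s(y')\le 3^dk+6^dd!\,s(y).$$
To see this, take $\varepsilon=1$ and let $g$ be the flat SVM of $y$, of degree $r$. If $r\ge1$, a set determining $g$ cannot be interpolated in degree $r-1$, so $s(y)>\dim\mathcal P_{r-1}\ge r^d/d!$. If $r=0$, use $s(y)\ge1$.

**Theorem 3.2 (Distribution-free robustness).** *Let $\mu$ be any non-atomic distribution on $\mathbb R^d$, and fix $g\in\mathcal P_r$.*

*(a) Let the pairs $(x_i,y_i)$ be i.i.d. copies of $(X,Y)$ with $X\sim\mu$, and let $R(F)=\Pr[YF(X)\le0]$. For every $\varepsilon>0$,*
$$\mathbb E\,R(p^\star)\le(2+\varepsilon)^d\left(R(g)+\frac{((r+1)/\varepsilon)^d}{n+1}\right).$$
*Consequently $\limsup_n\mathbb E\,R(p^\star)\le2^dR^\ast$, where $R^\ast$ is the Bayes risk.*

*(b) With probability at least $1-\delta$ over the features, simultaneously for all $y\in\{\pm1\}^n$,*
$$\operatorname{err}(p^\star)\le\frac{20}{n}\Big(s\log\frac{2en}{s}+\log\frac n\delta\Big),\qquad s=\min\{n,\ 3^d(k+(r+1)^d)\}.$$

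*Both finite-sample bounds also hold for the hard-margin RBF SVM without offset, after taking $\limsup_{\gamma\to0}$ on the left.*

*Proof.* See Appendix A.4.

For $k+r^d\le n$, every learner has worst-case error $\Omega_d((k+r^d)/n)$. The first term arises because an attacker can move a threshold across $k$ points undetectably. The second is the VC lower bound (Ehrenfeucht et al., 1989), with atoms replaced by small balls. Part (b) is thus optimal up to a logarithm and a factor depending on $d$, for all $k$ and $r$ at once.

**Proposition 2 (Sharpness).** *Let $g=1$.*

*(a) For every $d\ge1$ and $m\ge0$, there is a dataset in $\mathbb R^d$ with $k=\binom{m+d}{d}$ and $s(y)>\binom{2m+1+d}{d}$. The ratio of these binomial coefficients tends to $2^d$ as $m\to\infty$.*

*(b) Let $\mu$ be uniform on $[0,1]$ and fix $\eta\in(0,1)$. With probability tending to one, some attack with at most $\eta n$ flips gives $\operatorname{err}(p^\star)\ge\frac\eta4\log\frac1\eta-o(1)$.*

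*Proof.* See Appendix A.5.

In the setting of (b), independent flips at rate $\eta$ give expected error $O(\eta)+o(1)$ by Theorem 3.2(a). The logarithm is therefore a real gain for an attacker who sees the sample.

### 3.2 Fixed Bandwidth

Theorem 3.1 needs the limit $\gamma\to0$. Call a training point a *leave-one-out error* if the classifier trained on the other points misclassifies it. Every set that determines the classifier contains all such points.

**Proposition 3.** *For every $\gamma>0$ and $n\ge5$, there are $n$ positively labeled points in the unit ball of $\mathbb R^3$ with the following property. One flip raises the number of leave-one-out errors of the hard-margin RBF SVM without offset from $0$ to at least $n-2$.*

*Proof.* See Appendix B.1.

The example uses two extremely close points. Samples from a bounded density are better conditioned, whichever subset the attacker selects. Write $\|p\|_1$ and $\|p\|_2$ for the norms of the coefficient vector of $p$. Below, $A$ denotes constants that depend only on $d$.

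**Lemma 3.** *Let $\mu$ be supported in the unit ball with density at most $L$, and let $n\ge n_0(d,L)$. With probability at least $1-2n^{-3}$, for every $W\subset[n]$ and $i\notin W$ there is a polynomial $q_{i,W}$ that vanishes on $W$, equals $1$ at $x_i$, and satisfies*
$$\deg q_{i,W}\le A|W|^{1/d},\qquad \|q_{i,W}\|_1\le n^{A|W|^{1/d}}.$$

*Proof.* See Appendix B.2.

**Theorem 3.3 (Robustness at a fixed bandwidth).** *Let $\mu$ be as in Lemma 3, fix $\gamma>0$, and let $n\ge n_0(d,L,\gamma)$. Let $0\ne g\in\mathcal P_r$ with $1\le r\le n$. With probability at least $1-n^{-2}$, simultaneously for all $y$, the hard-margin RBF SVM $F$, with or without offset, satisfies*
$$\operatorname{err}(F)\le A\,\frac Mn\log\frac{en}{M},\qquad M=\min\big\{n,\ (k+r^d)\log^dn,\ k+r^d+\sqrt n\big\}.$$

*Proof (sketch).* Lemma 3 gives a feasible function of norm $n^{O(r+k^{1/d})}$. Any function of that norm is uniformly close to a polynomial from a space of dimension $O(M)$, and a VC bound finishes the argument. Appendix B.3 has the complete proof.

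### 3.3 Related Work

**Label poisoning.** Certification methods check whether individual predictions survive a given budget (Rosenfeld et al., 2020; Mohgaonkar et al., 2026), whereas we bound the overall test error. The generic reduction of Kearns and Li (1993) multiplies the noise rate by roughly the VC dimension, here of order $r^d$. Our multiplier does not depend on $r$. Diakonikolas et al. (2024) treat the complementary regime of high dimension, constant degree and Gaussian features. Convex surrogates are known to amplify label noise (Long and Servedio, 2010; Ben-David et al., 2012). Theorem 4.1 gives a case where removing the regularization cures this.

**Interpolation.** Belkin et al. (2018) showed that Gaussian kernel classifiers fitting noisy labels have norm $e^{\Omega(n^{1/d})}$. They pointed to the nearest-neighbor bound of Cover and Hart (1967) as a model for the missing theory, and Theorem 3.2(a) is a bound of that type. Ridgeless Gaussian *regression* at a fixed bandwidth is predicted to overfit catastrophically (Mallinar et al., 2022; Medvedev et al., 2024). Error controlled by the noise level is known, under i.i.d. noise, for several other interpolating rules (Kornowski et al., 2023; Manoj and Srebro, 2023; Barzilai et al., 2025).

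Flat limits of RBF interpolants were studied by Driscoll and Fornberg (2002). Schaback (2005) identified the Gaussian limit with the least interpolant of de Boor and Ron (1990), and Proposition 1 is the analogue for margin constraints. Keerthi and Lin (2003) obtained the linear SVM as a flat limit.

**Techniques.** Multiplying a sign-approximating polynomial by the square of one that vanishes on its errors is due to Aspnes et al. (1994). Counting by standard monomials and their shadows goes back to Macaulay (1927); see also Nie and Wang (2015). Passing from support size to risk is standard (Littlestone and Warmuth, 1986; Vapnik, 1998). Proposition 2(a) uses the cubature of Berens et al. (1995). The low-dimensional approximation in Theorem 3.3 follows the idea of Belkin (2018).

## 4 Comparison with Regularized Defenses

**Baselines.** We compare the hard margin with three methods. Each uses an RBF kernel of fixed bandwidth, an offset, and a parameter $C$. Let $H_y(F)=\sum_i(1-y_iF(x_i))_+$.

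1. The *soft-margin SVM* minimizes $\frac12\|f\|_\gamma^2+C\,H_y(F)$.
2. *Zero-sum adversarial training* minimizes $\frac12\|f\|_\gamma^2+C\max_{y'}H_{y'}(F)$, where $y'$ differs from $y$ in at most $k'$ places.
3. A *tie-free FLORAL equilibrium* is a soft-margin SVM for labels obtained from $y$ by $k'$ flips, in which every flipped point has a strictly larger dual variable than every other point. These are the equilibria considered in the stability proof of Bal et al. (2025).

**Theorem 4.1.** *Fix $\gamma,\beta>0$, $a\in(0,1)$ and an even $r\ge2$. Let $\mu$ be uniform on $[-1,1]$, $k=\lfloor n^a\rfloor$ and $\eta=k/n$. There are $c>0$ and polynomials $g=g_n$ of degree $r$ with the following property. If $k$ uniformly random labels are flipped, then with probability tending to one, every baseline above with $0<C\le n^\beta$ and $k'\le k$ has*
$$\operatorname{err}(F)\ge c\,\eta^{1/(r+1)}/\log^2n,$$
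*while the hard-margin SVM with the same kernel has $\operatorname{err}(F)=O(\eta\log^2n)$.*

*Proof (sketch).* A smooth function that resolves a narrow feature of the target must be large elsewhere. A hinge penalty makes this too expensive at the flipped points, so the feature is lost. Appendix C has the complete proof.

**Limitations.** Our constants grow at least exponentially in $d$, so the bounds say nothing useful about high-dimensional embeddings. The rate of convergence in Proposition 1 depends on the data, and hard-margin RBF programs can be badly conditioned. An interpolating classifier is wrong at every poisoned point, so it does not protect a chosen test input. Theorem 4.1 does not cover tuned bandwidths or finite randomized runs of FLORAL.

## 5 Conclusion

A poisoned label can act at a distance, but its total effect on the flat SVM is bounded. It accounts asymptotically for at most $2^d$ support vectors, and this constant is attained. In fixed dimension, this gives nearly optimal error against every label attack and for every non-atomic feature distribution. Two questions remain open here: whether $2^d$ is also the best constant in the risk bound, and whether Theorem 3.3 extends to all shrinking bandwidths.

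# Appendix

## A Proofs for the Flat SVM

### A.1 Proof of Proposition 1

Write the SVM as $e^{-\gamma|x|^2}P$, so that its constraints read $y_iP(x_i)\ge e^{\gamma|x_i|^2}$. Let $P_{>t}=\sum_{j>t}P_j$ and $P_{\le t}=P-P_{>t}$.

For small $\gamma$, the polynomial $2p^\star\in\mathcal P_{n-1}$ satisfies these constraints. The objective (1) is therefore $O(\gamma^{-(n-1)})$, which gives $\sum_{j\ge n}\|P_j\|_B^2=O(\gamma)$. By Cauchy–Schwarz, $|P_j(x)|\le\|P_j\|_B|x|^j/\sqrt{j!}$. Hence $P_{>n-1}\to0$ uniformly on compact sets.

Suppose that $P_{>t}\to p^\star_{>t}$ in this sense, and define
$$\Pi(b)=\{h\in\mathcal P_t: y_ih(x_i)\ge b_i\text{ for all }i\}.$$
Then $P_{\le t}$ minimizes $\sum_{j\le t}(2\gamma)^{t-j}\|h_j\|_B^2$ over $\Pi(b^\gamma)$, where
$$b_i^\gamma=e^{\gamma|x_i|^2}-y_iP_{>t}(x_i)\ \longrightarrow\ b_i^0=1-y_ip^\star_{>t}(x_i).$$
By Hoffman (1952), the nonempty polyhedra $\Pi(b)$ are Lipschitz in $b$ in the Hausdorff distance.

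So $\Pi(b^\gamma)$ contains a point tending to $p^\star_{\le t}$, which gives $\limsup\|P_t\|_B\le\|p^\star_t\|_B$. Also, $P_t$ is within $o(1)$ of the polyhedron $\{h_t:h\in\Pi(b^0)\}$, whose unique element of least norm is $p^\star_t$. Therefore $P_t\to p^\star_t$, and downward induction completes the proof. ∎

### A.2 Proof of Lemma 1

Suppose $S_{t+1}$ has been defined. The polynomial $p^\star_{\le t}$ solves step $t$ of Algorithm 1. The KKT conditions give multipliers $\nu\ge0$, supported where $y_ip^\star(x_i)=1$, such that
$$\sum_i\nu_iy_ih(x_i)=\langle p_t^\star,h_t\rangle_B\qquad\text{for all }h\in\mathcal P_t. \tag{2}$$
Apply the conic Carathéodory theorem in the dual of $\mathcal P_t$, modulo the evaluations at $S_{t+1}$. We obtain a set $T_t\subseteq\{i\notin S_{t+1}:y_ip^\star(x_i)=1\}$ that is independent in this quotient, and new multipliers satisfying (2). These are positive on $T_t$, of arbitrary sign on $S_{t+1}$, and zero elsewhere. Set $S_t=S_{t+1}\cup T_t$. This gives (ii).

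We prove (i) by downward induction. A polynomial $h$ as in (i) vanishes on $S_{t+1}$ by the induction hypothesis. Since $h_t=0$, equation (2) reads $\sum_{i\in T_t}\nu_iy_ih(x_i)=0$. All terms are nonnegative, so $h$ vanishes on $T_t$.

Finally, let $p=p^{S_0}$ and $h=p-p^\star$. Suppose that $h\in\mathcal P_t$ and that $h$ vanishes on $S_{t+1}$, as is true for $t=n-1$. On $T_t$ we have $y_ih(x_i)\ge0$, so (2) gives $\langle p^\star_t,h_t\rangle_B\ge0$. Since $p^\star_{\le t}$ is feasible at step $t$ of the run on $S_0$,
$$\|p_t^\star\|_B^2\ge\|p_t\|_B^2=\|p_t^\star\|_B^2+2\langle p_t^\star,h_t\rangle_B+\|h_t\|_B^2.$$
Thus $h_t=0$, and (2) then shows that $h$ vanishes on $T_t$. Induction gives $h=0$. ∎

### A.3 Proof of Lemma 2

We use three elementary facts about standard monomials.

- The set $\Delta(W)$ increases with $W$.
- It is closed downward in the coordinatewise order, because a vanishing polynomial can be multiplied by a monomial.
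- Its number of elements of degree at most $t$ is the rank of the evaluations at $W$ on $\mathcal P_t$. Indeed, their common kernel has as many leading exponents as its dimension.

By the third fact and Lemma 1(ii), every element of $\Delta(S_j)\setminus\Delta(S_{j+1})$ has degree at most $j$. An exponent of degree $t$ can therefore enter only at a level $j\ge t$. So $\Delta_t(S_0)$ is empty for $t\ge n$, and $\Delta_t(S_0)\subseteq\Delta(S_t)$ for $t<n$.

Let $\alpha\in\Delta_t(S_0)$, and let $a\le\alpha$ coordinatewise with $|a|=u$. Then $a\in\Delta(S_t)$. We claim that $a\in\Delta(Z)$.

Otherwise some $q$ with leading exponent $a$, hence of degree $u$, vanishes on $Z$. The polynomial $h=gq^2$ has degree at most $r+2u<t$ and satisfies $y_ih(x_i)\ge0$ for all $i$. By Lemma 1(i), it vanishes on $S_t$. Since $g(x_i)\ne0$ for $i\notin Z$, the polynomial $q$ also vanishes on $S_t$. This contradicts $a\in\Delta(S_t)$ and proves the claim.

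For a set $E$ of exponents of degree $j\ge1$, let $\partial E$ be the set of exponents of degree $j-1$ lying below an element of $E$. Double counting gives
$$j|E|=\sum_{b\in E}\sum_{l=1}^d b_l\le\sum_{a\in\partial E}\sum_{l=1}^d(a_l+1)=(j+d-1)|\partial E|.$$
Starting from $\Delta_t(S_0)$, apply this for $j=t,\dots,u+1$. By the claim, the final set lies in $\Delta_u(Z)$, so
$$|\Delta_t(S_0)|\le|\Delta_u(Z)|\prod_{j=u+1}^t\frac{j+d-1}{j}=|\Delta_u(Z)|\prod_{l=1}^{d-1}\frac{t+l}{u+l}.$$
Each factor in the last product is at most $(t+1)/(u+1)$, and $u+1\ge(t-r)/2$. ∎

### A.4 Proof of Theorem 3.2

The features are distinct almost surely.

**(a)** Draw $n+1$ examples. Deleting one that lies outside a smallest determining set leaves the flat SVM unchanged, so there are at most $s(y)$ leave-one-out errors. By exchangeability, the expected risk with $n$ examples is at most $\mathbb E\,s(y)/(n+1)$. Apply Theorem 3.1 with $\mathbb E\,k=(n+1)R(g)$.

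By Lusin's theorem, a $\pm1$-valued Bayes classifier is continuous on compact sets of measure arbitrarily close to one. On such a set, a polynomial approximates it within $1/2$. Hence $\inf_gR(g)=R^\ast$ over all polynomials. Let $n\to\infty$, take the infimum over $g$, and let $\varepsilon\to0$.

**(b)** Fix $S\subset[n]$ of size $1\le j\le n/2$ and a labeling of $S$. The resulting $p^S$ is independent of the other features. The number $N$ of indices $i\notin S$ with $g(x_i)p^S(x_i)\le0$ is conditionally binomial with mean $(n-j)\operatorname{err}(p^S)$. By the Chernoff bound,
$$(n-j)\operatorname{err}(p^S)\le2N+8\log(1/\delta_j)$$
except with probability $\delta_j$. Take $\delta_j=(\delta/n)(2en/j)^{-j}$ and a union bound over $j$, $S$ and the labeling.

Now take any $y$ and a determining set of size $j=s(y)\le s$. If $j>n/2$, the asserted bound exceeds one. Otherwise the display applies, and $N\le k$ because $g(x_i)p^\star(x_i)>0$ for $i\notin Z$. The result follows since $k\le s$ and $j\log(2en/j)$ increases on $[1,n]$.

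For the last statement, Proposition 1 shows that every point classified correctly by $p^\star$ is classified correctly for all small $\gamma$. Apply the reverse Fatou lemma. ∎

### A.5 Proof of Proposition 2

**(a)** Let $e:\mathbb R^d\to\mathbb R^d$ list the elementary symmetric polynomials, and let $V(t)=\prod_{i<j}(t_i-t_j)$. For $p\in\mathcal P_{2m+1}$, define
$$\Lambda(p)=\int_{[-1,1]^d}p(e(t))\,V(t)^2\,dt.$$
The components of $e$ are algebraically independent, so $\Lambda(p)>0$ whenever $p\ge0$ and $p\neq0$.

The integrand has degree at most $2(m+d)-1$ in each variable. The product Gauss–Legendre rule with $m+d$ nodes per variable therefore evaluates it exactly. Tuples with a repeated node contribute zero, and $e$ identifies exactly the permutations of a tuple. Thus $\Lambda$ is a positive combination of evaluations at a set $X_-$ of $k=\binom{m+d}d$ points.

If $q\in\mathcal P_m$ vanishes on $X_-$, then $\Lambda(q^2)=0$, so $q=0$. Since $\dim\mathcal P_m=k$, the evaluations at $X_-$ are independent.

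The functional $\Lambda$ lies in the interior of the convex cone generated by all point evaluations. Otherwise separation would give a nonzero $p\ge0$ with $\Lambda(p)\le0$. Hence $\Lambda$ is interior to the cone generated by a finite set $X_+$, and this persists under small perturbations of $X_+$. Put $N=\dim\mathcal P_{2m+1}$. After a generic perturbation, $X_+$ is disjoint from $X_-$, and any $N$ or fewer points of their union have independent evaluations on $\mathcal P_{2m+1}$.

Label $X_+$ by $+1$ and $X_-$ by $-1$. A feasible $p\in\mathcal P_{2m+1}$ would have both $\Lambda(p)\ge0$ and $\Lambda(p)<0$, so $\deg p^\star>2m+1$. But any $N$ or fewer of the labels can be interpolated in $\mathcal P_{2m+1}$. Hence $s(y)>N$.

**(b)** On the line, $\deg p^\star$ equals the number of label changes between consecutive points. So $p^\star$ has one root in each gap where the label changes, and no other roots.

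Put $\tau=\frac12\log(1/\eta)$ and cut $[0,1]$ into $\lfloor n/\tau\rfloor$ equal cells. By Chebyshev's inequality, the fraction of empty cells tends to $e^{-\tau}=\sqrt\eta$ in probability. Since $\sqrt\eta/\tau>\eta$, with probability tending to one we can choose $\lfloor\eta n/2\rfloor$ empty cells. Flip the nearest sample point on each side of each chosen cell, where one exists. Then $p^\star<0$ on these cells, whose total length is at least $\lfloor\eta n/2\rfloor\tau/n$. ∎

## B Proofs for a Fixed Bandwidth

### B.1 Proof of Proposition 3

Take the origin, the point $(0,0,\rho)$, and the vertices $v_1,\dots,v_{n-2}$ of a horizontal regular polygon with center $(0,0,-\frac12)$ and radius $\frac12$. With all labels positive, every leave-one-out SVM is a positive combination of Gaussians and makes no error.

Flip the label of the origin. Let $f$ be the SVM trained on the two axis points and the vertices in $J\subseteq[n-2]$. Put $u=\rho f/2$ and $D_\rho u=(u(0,0,\rho)-u(0))/\rho$. The constraints become
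$$-\rho\big(D_\rho u-\tfrac12\big)\le u(0)\le-\rho/2,\qquad u(v_j)\ge\rho/2\quad(j\in J).$$

As $\rho\to0$, the functionals $u(0)$, $D_\rho u$ and $u(v_j)$ converge in norm to linearly independent functionals. In these coordinates, the objective converges to a positive definite quadratic form. The feasible sets converge to
$$u(0)=0,\qquad\partial_3u(0)\ge1,\qquad u(v_j)\ge0\quad(j\in J),$$
in the sense that limits of feasible points satisfy these conditions and every point satisfying them is such a limit. Hence $u$ converges to the least-norm solution $u^J$ of the limiting constraints.

By (1), $u^\emptyset$ is the third coordinate times $e^{-\gamma|x|^2}$, which is negative at every vertex. So when $J$ contains all vertices, some vertex has a positive multiplier. Multipliers are unique by linear independence, so by symmetry all vertex multipliers are positive.

Now let $J$ omit only $j$. If $u^J(v_j)\ge0$, then $u^J$ solves the full problem with multiplier zero at $v_j$, a contradiction. So for small $\rho$, every vertex is a leave-one-out error. ∎

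### B.2 Proof of Lemma 3

**Small values of polynomials.** Let $Q=[-1,1]^d$ and $p\in\mathcal P_D$, with $D\ge1$ and $\|p\|_2=1$. The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_Q|p|\le(4d|Q|/|E|)^D\sup_E|p|$$
for every $E\subseteq Q$ of positive measure. Expanding $p$ in products of Chebyshev polynomials gives $1\le\|p\|_1\le2^d(D+1)^d3^D\sup_Q|p|$. Thus $\sup_Q|p|\ge(3\cdot4^d)^{-D}$. For $n\ge n_0$, it follows that
$$\mu\{|p|\le\tau^D\}\le n\tau\qquad\text{for all }\tau>0. \tag{3}$$

**Every subset has large volume.** For $W\subseteq[n]$ of size $w\ge1$, let $D$ be the least positive integer with $\dim\mathcal P_D\ge w$. Then $D\le dw^{1/d}$. Let $v(x)$ be the vector of monomials of degree at most $D$, which has length at most $n^D$ on the ball. Let $\operatorname{Vol}(W)$ be the volume spanned by the vectors $v(x_i)$, $i\in W$.

This volume is the product of the distances of each vector from the span of its predecessors. Given the predecessors, that distance is at least $|p(x_i)|$ for a fixed $p$ with $\|p\|_2=1$. By (3), its $(-1/(2D))$-th power has conditional mean at most $2\sqrt n\le n$. Hence $\mathbb E\operatorname{Vol}(W)^{-1/(2D)}\le n^w$. Markov's inequality and a union bound show that
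$$\operatorname{Vol}(W)\ge n^{-10wD}\quad\text{for all }W, \tag{4}$$
except with probability $\sum_{w\ge1}n^wn^{-4w}\le2n^{-3}$. Assume (4). The case $w=2$ gives $|x_i-x_j|\ge n^{-21}$ for $i\ne j$.

**Half of every subset is well conditioned.** Starting from $W$, repeatedly delete a vector whose distance from the span of the other remaining vectors is below $n^{-22D}$. Each deletion multiplies the volume by more than $n^{22D}$, and the volume never exceeds $n^{wD}$. By (4), fewer than $w/2$ vectors are deleted.

For each index $z$ in the remaining block, the dual basis gives $\ell_z\in\mathcal P_D$ with $\|\ell_z\|_1\le n^{23D}$ that equals $1$ at $x_z$ and vanishes on the rest of the block. Repeat the construction on the deleted indices. This partitions $W$ into blocks $W_j$ with degrees $D_j$ satisfying
$$\sum_jD_j\le dw^{1/d}\sum_{j\ge0}2^{-j/d}\le2d^2w^{1/d}.$$

**The polynomial.** For $i\notin W$, set
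$$q_{i,W}(x)=\prod_j\Big(1-|x-x_i|^2\sum_{z\in W_j}\frac{\ell_z(x)}{|x_z-x_i|^2}\Big),$$
with $q_{i,\emptyset}=1$. The $j$th factor equals $1$ at $x_i$ and vanishes on $W_j$. It has degree at most $3D_j$ and coefficient norm $n^{O(D_j)}$. Since $\|\cdot\|_1$ is submultiplicative, the lemma follows. ∎

### B.3 Proof of Theorem 3.3

Implied constants depend only on $d$. Normalize $\|g\|_2=1$. By (3), with probability at least $1-n^{-3}$, we have $|g(x_i)|\ge n^{-5r}$ for all $i$. Assume this and the event of Lemma 3.

**The norm.** Fix any $y$, and put $T=r+k^{1/d}$ and $U=n^{Ak^{1/d}}$, with $A$ from Lemma 3. Define
$$P=\sum_{z\in Z}y_z\,q_{z,Z\setminus\{z\}}+n^{5r}(1+nU)\,g\sum_{i\notin Z}q_{i,Z}^2.$$
For $z\in Z$ we have $P(x_z)=y_z$. For $i\notin Z$ we have $y_iP(x_i)\ge-nU+(1+nU)=1$. So $e^{\gamma(1-|x|^2)}P$ is feasible. Moreover, $\deg P=O(T)$ and $\|P\|_1\le n^{O(T)}$. Since $T\le2n$ and $n\ge n_0$, equation (1) shows that the SVM satisfies $\|f\|_\gamma\le n^{O(T)}$.

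**Polynomial approximation.** For a unit vector $v$, differentiating the reproducing identity gives
$$|\partial_v^mf(x)|\le\|f\|_\gamma\sqrt{\gamma^m(2m)!/m!}\le\|f\|_\gamma(2\gamma m)^{m/2}. \tag{5}$$
On the unit ball, $F$ is therefore within $\|f\|_\gamma(2e^2\gamma/m)^{m/2}$ of its Taylor polynomial $p$ of degree $m-1$. For $m\ge(2e^2\gamma)^2$, this is at most $\|f\|_\gamma m^{-m/4}$. Choose
$$m=\big\lceil A'\min\{T\log n,\ T+n^{1/(2d)}\}\big\rceil$$
with $A'=A'(d)$ large. For $n\ge n_0$, either value of the minimum makes the error at most $1/4$. We may assume $M<n$, and then $V:=1+\dim\mathcal P_m=O(M)$. We may also assume $V\le n$, since otherwise the theorem is trivial.

**Generalization.** Let $\sigma=\operatorname{sign}g$. The subset $E_p=\{\sigma p\le1/2\}$ of the ball contains the error set of $F$, and it contains no training point outside $Z$. As $p$ ranges over $\mathcal P_m$, these sets have VC dimension at most $V$.

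The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-\delta$, every set $E$ in such a class satisfies
$$\mu(E)\le\frac2n\#\{i:x_i\in E\}+\frac4n\Big(V\log\frac{2en}V+\log\frac4\delta\Big).$$
Apply this with $\delta=n^{-4}$ for each $m\le n$. Since $k\le M$ and $\log n\le M\log(en/M)$, the stated bound follows. The total failure probability is at most $4n^{-3}\le n^{-2}$. ∎

## C Proof of Theorem 4.1

The hard-margin bound is Theorem 3.3 with $d=1$. For the lower bound, set
$$m=\lceil\log n\rceil,\qquad\theta=c_0\,\eta^{1/(r+1)}/m^2,\qquad g(x)=\prod_{j=1}^r(x-j\theta/r),$$
where $c_0>0$ is a small constant depending on $r$. Then $g>0$ outside $[0,\theta]$ and $\theta m^2\to0$. Also $k\le\theta n$ for large $n$.

By Chernoff bounds, the following hold with probability tending to one.

- At most $2\theta n$ labels are negative.
- The interval $[-100\theta,0)$ contains at least $24\theta n$ positively labeled points.
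- Every subinterval of $[-1,1]$ of length $1/(2m^2)$ contains at least $k/(20m^2)$ points of each label.

For the last event, use a grid of cells of length $1/(4m^2)$. Each cell keeps mass at least $1/(10m^2)$ after $[0,\theta]$ is removed, and the flipped indices are independent of the features.

**Every baseline has small hinge loss.** The constant classifier $f=0$, $b=1$ has hinge loss at most $6\theta n$ on every labeling within $k$ flips of $y$. So the objective of each baseline is at most $6C\theta n$. At a tie-free FLORAL equilibrium, each flipped point has a positive dual variable. It therefore has margin at most one for its flipped label, and hinge loss at most two for its label in $y$. In all three cases, for large $n$,
$$\|f\|_\gamma^2\le n^{\beta+1},\qquad H_y(F)\le8\theta n. \tag{6}$$

**Small error forces a large derivative.** Suppose $\operatorname{err}(F)<\theta/(2r)$. The intervals $(j\theta/r,(j+1)\theta/r)$, $0\le j\le r$, each have mass $\theta/(2r)$, and $g$ alternates in sign on them. Each contains a correctly classified point, so $F$ has $r$ distinct zeros $z_1,\dots,z_r\in[0,2\theta]$.

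By (6) and the second event, $F(x_0)\ge1/2$ for some $x_0\in[-100\theta,0)$. The interpolation remainder formula gives $F(x_0)=F^{(r)}(\xi)\prod_j(x_0-z_j)/r!$ for some $\xi\in[-1,1]$. Hence $|F^{(r)}(\xi)|\ge(102\theta)^{-r}$.

**A large derivative forces a large hinge loss.** Let $p$ be the Taylor polynomial of $F$ at zero of degree $m-1$. By (5) and (6), both $|F-p|$ and $|F^{(r)}-p^{(r)}|$ are at most one on $[-1,1]$ for large $n$.

Put $G=\max_{[-1,1]}|p|$. Markov's polynomial inequality states that $\max|q'|\le m^2\max|q|$ on $[-1,1]$ for $q\in\mathcal P_m$. Applying it $r$ times gives
$$G\ge\tfrac12(102\,\theta m^2)^{-r}\to\infty.$$
Since $|p'|\le m^2G$, there is an interval of length $1/(2m^2)$ on which $|p|\ge G/2$. There $F$ has constant sign and $|F|\ge G/4$. By the third event,
$$H_y(F)\ge\frac{kG}{80m^2}\ge\frac{\theta n}{160\cdot102^r\,c_0^{\,r+1}}.$$
For small $c_0$, this contradicts (6). Therefore $\operatorname{err}(F)\ge\theta/(2r)$, as claimed. ∎
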